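# Shuffled Compressed Sensing Without a Spectral Gap: Efficient Recovery and Low-Degree Lower Bounds for Random Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral matching recovers the permutation in shuffled linear regression by aligning covariance eigenvectors. It cannot be used when the sensing matrix has orthogonal rows of equal length and the features are white, because the covariance is then a multiple of the identity. We study this case for a uniformly random $m\times n$ matrix of this kind with $m\le n\le m^2$. The features are Bernoulli–Gaussian with known sparsity $s\ge\ln m$, and the noise is Gaussian at a fixed, known signal-to-noise ratio. Up to logarithmic factors, a polynomial-time algorithm recovers an arbitrary permutation exactly from $n$ samples when $s\ll\sqrt m$, and from $(ns/m)^2$ samples when $\sqrt m\ll s\ll m^2/n$. For positive noise and $s$ above a power of $\ln m$, we prove matching lower bounds against all estimators of polylogarithmic degree in the measurements. The two bounds therefore jump together by a factor $n/m$ near $s=\sqrt m$. When $n$ is proportional to $m$ and $1\ll s\ll m$, they meet at $m+s^2$, although exhaustive search recovers almost all labels from polylogarithmically many samples.

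## I. Introduction

In shuffled linear regression (SLR), a known matrix $A\in\mathbb R^{m\times n}$ measures unknown feature vectors, and the sensor labels are lost. One observes

$$y_\ell=\Pi^\star Ax_\ell+w_\ell,\qquad \ell=1,\dots,t, \tag{1}$$

where $\Pi^\star$ is an unknown permutation matrix and $w_\ell$ is noise. The model describes unlabeled sensor arrays and anonymized records. When $n\ge m$ and the features are sparse, it is a shuffled form of compressed sensing.

Liu and Scaglione [1] proposed using many samples to avoid the search over $m!$ permutations. They align $k$ eigenvectors of the sample covariance with those of the known signal covariance, and then apply least squares or the LASSO. Their error bound vanishes once $t$ exceeds the order $m^3k^5/\delta^2$, where $\delta$ is an eigenvalue gap. They note that the method fails for a flat covariance [1, Remark 2], and that its matching step makes no use of sparsity.

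A flat covariance is common in compressed sensing, where the rows of $A$ are often orthonormal up to scale. With white Gaussian features, the law of the data would then not depend on $\Pi^\star$ at all. Any information about the labels must come from the non-Gaussianity of sparse features. We ask how many samples an efficient algorithm needs to extract it.

### A. Related Work

Identifiability in unlabeled sensing was established in [2], and statistical limits with several measurement vectors were studied in [3], [4]. For sparse features, [5] gives a branch-and-bound method. Ref. [6] gives statistical limits and an efficient estimator for permutations that move few rows.

Several approaches to arbitrary permutations compare second-order quantities. They use leverage scores [3], covariances [1], [7], or rotation-invariant signatures of the rows [8]. These quantities depend on $A$ only through $AA^T$, so they cannot distinguish its rows in our setting.

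Li [9] proved low-degree lower bounds for *detection* in SLR with a Gaussian design and a dense, rotation-invariant coefficient matrix. Ref. [10] treats low-degree estimation in other permutation models. Our lower bounds concern recovery and start from the cumulant inequality of Schramm and Wein [11]. They also use integration by parts on the orthogonal group, as in [12], and an iterated Poincaré inequality, as in [13].

Our algorithm borrows from dictionary learning. Thresholded inner products between samples appear in [14], [15], and reweighted covariances in [16], [17]. The fourth-cumulant operator goes back to Cardoso [18]. Fourth moments are used for orthogonal dictionaries in [19], and [20] identifies a computational sample size of order $m^2$ for dense independent component analysis. We identify a shuffled column by the histogram of its entries, an idea taken from degree-profile graph matching [21]. We know of no earlier matching upper and lower bounds for efficient recovery in (1) with sparse features and a flat covariance.

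### B. Our Contributions

The following statements refer to the random model of Section II. Sample sizes omit powers of $\ln m$, and $\ll$ means smaller by a sufficiently large such power.

- We give a polynomial-time algorithm that recovers $\Pi^\star$ exactly. It uses $n$ samples for $s\ll\sqrt m$, and $(ns/m)^2$ samples for $\sqrt m\ll s\ll m^2/n$.
- For positive noise and $s\gg1$, we show that both sample sizes are necessary for polynomials of polylogarithmic degree. The coefficients may depend on $A$ in any way. Below these sizes, such estimators do asymptotically no better than the zero matrix.
- For $ns\ll m^2$, we show that exhaustive search recovers almost all labels from $n/m$ samples. In that range the lower bounds are therefore not caused by a lack of information.

### C. Organization and Notations

Section II specifies the model, Section III describes the algorithm, and Section IV states the guarantees. Section V concludes. The proofs are in the appendices.

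We write $\lambda=\ln m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For an $m\times m$ matrix $M$, its traceless part is $M^\circ=M-(\operatorname{tr}M/m)I$. The letter $c$ denotes positive absolute constants that may change between lines. Limits are taken as $m\to\infty$.

## II. Problem Formulation

Throughout, $m\le n\le m^2$ and $\ln m\le s\le m/2$. Put $\theta=s/n$. The following objects are independent.

1. The sensing matrix is $A=\sqrt{n/m}\,O_{[m]}$, where $O_{[m]}$ consists of the first $m$ rows of a Haar orthogonal $n\times n$ matrix $O$. Its columns $a_1,\dots,a_n$ have length close to one, and $AA^T=(n/m)I$.
2. The entries of $X=[x_1,\dots,x_t]$ are independent. Each is standard normal with probability $\theta$ and zero otherwise.
3. The noise vectors are independent $\mathcal N(0,\sigma^2(s/m)I)$. The constant $\sigma\ge0$ is fixed, so the signal-to-noise ratio is $\sigma^{-2}$.

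The estimator is given $A$, $s$, $\sigma$ and $Y=[y_1,\dots,y_t]$. For every permutation,

$$\mathbb E[y_\ell y_\ell^T\mid A]=vI,\qquad v=(1+\sigma^2)s/m.$$

We concentrate on recovering $\Pi^\star$. Once it is known, the LASSO applied to $(\Pi^\star)^TY$ is the ordinary LASSO with labeled measurements and inherits its guarantees.

## III. Column Matching

The algorithm estimates a few columns of $\Pi^\star A$, identifies them among the columns of $A$, and then matches rows.

Let $J=\lceil\lambda^2\rceil$, $L=\lceil\lambda\rceil+1$ and $\kappa=3\theta(1-\theta)$. Set aside $J$ samples, called *anchors*, and $L$ further disjoint batches of $N$ samples each. The absolute constant $C$ below is that of Theorem 1.

**Step 1: Estimate columns.** For each anchor $y_0$, compute a symmetric matrix $G$ by one of two rules.

*Rule (i).* Take $N=\lceil n\lambda^{C-2}\rceil$ and $\tau=\lambda^{-C/2}$. Using the first batch, set

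$$G=\frac1{N\kappa}\sum_\ell \psi_\ell\,y_\ell y_\ell^T,\qquad \psi_\ell=\langle y_0,y_\ell\rangle^2\,\mathbb 1\{|\langle y_0,y_\ell\rangle|>\tau\}. \tag{2}$$

*Rule (ii).* Take $N=\lceil t_0\lambda^{C-2}\rceil$, where $t_0=(n/m)^2(m+s^2)$. Write $Q_\ell=(y_\ell y_\ell^T)^\circ$ and start from $G_0=Q_0$. For $k=1,\dots,L$, use batch $k$ to compute

$$G_k=\frac1\kappa\Big(\frac1N\sum_\ell\langle G_{k-1},Q_\ell\rangle Q_\ell-2v^2G_{k-1}\Big), \tag{3}$$

and set $G=G_L$.

Under either rule, let $\hat a$ be a uniformly random unit vector in the top eigenspace of $G$.

Both rules approximate $\sum_jx_{0j}^2(\Pi^\star a_j)(\Pi^\star a_j)^T$. The top eigenvector of this matrix is close to the column with the largest coefficient in the anchor. In (3), the cross terms of $y_0y_0^T$ inflate the sampling error of the first round. Later rounds shrink their effect geometrically and preserve the signal.

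**Step 2: Identify the columns.** For a unit vector $u\in\mathbb R^m$, define

$$F(u)=\Big(\sqrt{2/m}\,\sum_{i=1}^m\sin(k\lambda\sqrt m\,u_i)\Big)_{k=1}^J. \tag{4}$$

This fingerprint is odd in $u$ and unchanged by permuting coordinates. Let $\bar a_j=a_j/\|a_j\|$. For each $\hat a$, select the index $j$ that maximizes $|\langle F(\hat a),F(\bar a_j)\rangle|$. Change the sign of $\hat a$ if this inner product is negative.

**Step 3: Match the rows.** Form two $m\times J$ matrices, one from the vectors $\hat a$ and one from the selected $\bar a_j$. Match each row of the first to the nearest row of the second. If the result is not a bijection, return any permutation.

The total cost is $tm^2\lambda^{O(1)}$ arithmetic operations.

## IV. Performance Analysis

### A. Exact Permutation Recovery

**Theorem 1.** There is an absolute constant $C$ with the following property. In the model of Section II, suppose that one of these conditions holds:

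- (i) $s\le\sqrt m/\lambda^C$ and $t\ge n\lambda^C$;
- (ii) $n(s+\sqrt m)\le m^2/\lambda^C$ and $t\ge(n/m)^2(m+s^2)\lambda^C$.

Then, for every $\Pi^\star$, column matching with the corresponding rule returns $\Pi^\star$ with probability $1-O(1/\lambda)$.

*Proof:* See Appendix B.

### B. Lower Bounds

A *degree-$D$ estimator* is an $m\times m$ matrix $f$ whose entries are polynomials of degree at most $D$ in $Y$. Its coefficients are arbitrary measurable functions of $A$. For comparison, $f=0$ has squared error $m$.

**Theorem 2.** There is an absolute constant $C$ with the following property. In the model of Section II, let $\sigma>0$ and let $\Pi^\star$ be uniform and independent of everything else. Let $D=D(m)\ge1$ and $\Delta=(D\lambda)^C$. Suppose that one of these conditions holds:

- (i) $s\ge\Delta$ and $t\le n/\Delta$;
- (ii) $s\ge\Delta\sqrt m$ and $t\le(ns/m)^2/\Delta$.

Then every degree-$D$ estimator satisfies

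$$\mathbb E\|f-\Pi^\star\|_F^2\ge(1-o(1))\,m. \tag{5}$$

*Proof:* See Appendix C.

Far fewer samples suffice if computation is unrestricted.

**Theorem 3.** There is an absolute constant $C$ such that, in the model of Section II with $ns\le m^2/\lambda^C$ and $t\ge(n/m)\lambda^C$, exhaustive search finds a permutation satisfying $\|\widehat\Pi-\Pi^\star\|_F^2=o(m)$ with probability $1-o(1)$.

*Proof:* See Appendix D.

**Corollary 1 (Proportional dimensions).** Fix $\sigma>0$ and $d\ge1$, and let $n=O(m)$. There is $C'=C'(d)$ such that, for $\lambda^{C'}\le s\le m/\lambda^{C'}$:

- column matching recovers $\Pi^\star$ with probability $1-o(1)$ if $t\ge(m+s^2)\lambda^{C'}$;
- for uniform $\Pi^\star$, every estimator of degree at most $\lambda^d$ satisfies (5) if $t\le(m+s^2)/\lambda^{C'}$;
- exhaustive search recovers all but $o(m)$ labels with probability $1-o(1)$ if $t\ge\lambda^{C'}$.

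*Proof:* The first and third claims follow from Theorems 1(ii) and 3. For the second, use Theorem 2(ii) when $s\ge\Delta\sqrt m$ and Theorem 2(i) otherwise. ∎

**Remark 1.** When $n$ is polynomially larger than $m$ and $n\ll m^{3/2}$, the exponent of the threshold is discontinuous in the exponent of $s$. The threshold is $n$ just below $s=\sqrt m$ and $n^2/m$ just above. Below this point, one inner product reveals whether two samples share a column, and Rule (i) uses that information.

**Remark 2.** Theorem 2 concerns polynomials. It is evidence of computational hardness and does not exclude every efficient algorithm. We also do not claim that column matching is itself a low-degree polynomial. When both $s\gtrsim\sqrt m$ and $ns\gtrsim m^2$, we prove no upper bound.

## V. Conclusions

Sparse features make the labels of a random tight frame efficiently recoverable, even though the covariance carries no information about them. In the ranges stated above, column matching attains the low-degree lower bound up to logarithmic factors. The range $s\gtrsim\max\{\sqrt m,m^2/n\}$ remains open. So do structured frames such as partial Fourier matrices, since our identification step relies on rotation invariance.

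## Appendix A: Definitions and Notations

An event has *overwhelming probability* if it fails with probability $m^{-\omega(1)}$, uniformly in any indices involved. Polynomially many such events can be intersected. We write $U\prec V$ if $|U|\le\lambda^cV$ with overwhelming probability. The exponent $c$ never depends on the constant $C$ of the theorems, which is chosen last. Constants depending on $\sigma$ are absorbed into a factor $\lambda$.

We use Bernstein's inequality [22] in the following form. Let $U_i$ be polynomially many independent vectors or symmetric matrices of polynomial dimension, with $\|U_i\|\prec b$. Then

$$\Big\|\sum_i(U_i-\mathbb EU_i)\Big\|\prec\sqrt V+b. \tag{6}$$

Here $V=\sum\mathbb E\|U_i\|^2$ for vectors and $V=\|\sum\mathbb EU_i^2\|$ for matrices. In every application, the fixed moments of $\|U_i\|/b$ are polynomially bounded. Truncating to an event of overwhelming probability therefore changes means and variances negligibly.

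Since $AA^T=(n/m)I$, an unpermuted sample can be written as

$$y=Az,\qquad z=x+\sigma\sqrt\theta\,g,\qquad g\sim\mathcal N(0,I_n). \tag{7}$$

The $z_j$ are independent and symmetric, with $z_j\prec1$. Their variance is $\bar\theta=(1+\sigma^2)\theta$, their fourth moment is $O(\theta)$, and their fourth cumulant is $\kappa\asymp\theta$. For vectors $h_{jk}=h_{kj}$ with $h_{jj}=0$,

$$\Big\|\sum_{j,k}z_jz_kh_{jk}\Big\|\prec\theta\Big(\sum_{j,k}\|h_{jk}\|^2\Big)^{1/2}+\sqrt\theta\max_j\Big(\sum_k\|h_{jk}\|^2\Big)^{1/2}+\max_{j,k}\|h_{jk}\|. \tag{8}$$

To prove (8), use decoupling [23] to replace $z_k$ by an independent copy $z_k'$, and put $h_j=\sum_kz_k'h_{jk}$. By (6), the sum is $\prec\sqrt\theta(\sum_j\|h_j\|^2)^{1/2}+\max_j\|h_j\|$. Now apply (6) to each $h_j$ and to their concatenation.

Let $Z$ collect the $t$ vectors $z_\ell$. Applying (6) to $\sum x_\ell x_\ell^T$ and $\sum z_\ell z_\ell^T$ gives

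$$\|X\|^2\prec s,\qquad\|Z\|^2\prec s\qquad\text{for }t\le n. \tag{9}$$

On $SO(n)$, a $1$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2}$. The Poincaré inequality $\operatorname{Var}f\le(c/n)\mathbb E\|\nabla f\|^2$ also holds there [24]. A monomial of degree less than $n$ has the same mean on both components of $O(n)$, because we can negate a row that it does not involve.

## Appendix B: Proof of Theorem 1

The algorithm commutes with permutations of the rows of $Y$, so take $\Pi^\star=I$. In both cases $s\le m/\lambda^C$. Define

$$B_j=(a_ja_j^T)^\circ,\qquad\mathcal Bu=\sum_ju_jB_j,\qquad K=\mathcal B^*\mathcal B,\qquad\mathcal T=\mathcal B\mathcal B^*,\qquad M(x)=\sum_jx_j^2a_ja_j^T.$$

Note that $\sum_jB_j=0$, and hence $K\mathbf 1=0$.

### 1. The sensing matrix and a single sample

**Lemma 1.** We have $\langle a_j,a_k\rangle-\delta_{jk}\prec m^{-1/2}$ and $(\|K\|-1)_+\prec n/m^{3/2}$. If $S$ is the support of a feature vector, then $\|A_S^TA_S-I\|\prec\sqrt{s/m}$.

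*Proof:* For a fixed unit vector $u$ and $\epsilon\le1$, the random projection bound [25] gives $\Pr(|\|Au\|^2-1|>\epsilon)\le2e^{-cm\epsilon^2}$. A net on the unit sphere of $\mathbb R^S$, together with $|S|\prec s$, proves the last claim. The same argument on two-element sets proves the first.

For the bound on $K$, let $P=O_{[m]}^TO_{[m]}$, and let $E$ have entries $P_{jk}^2-\mathbb EP_{jk}^2$. Take sets with $1\le|S|\le|S'|$. The function $f=\|P_{S,S'}\|_F$ is $2$-Lipschitz in $O$ and has the same law on both components. A union bound shows that, with overwhelming probability, all such pairs satisfy

$$|f-(\mathbb Ef^2)^{1/2}|\le\lambda\sqrt{|S'|/n}.$$

Also $f^2\le\sum_{j\in S}P_{jj}\le2|S|m/n$ and $\mathbb Ef^2\le|S|m/n$. Therefore

$$|\mathbf 1_S^TE\mathbf 1_{S'}|=|f^2-\mathbb Ef^2|\le3\lambda\sqrt{|S||S'|}\,\sqrt m/n.$$

Decomposing a unit vector into level sets writes it as a combination of vectors $\mathbf 1_S/\sqrt{|S|}$ with total absolute weight $O(\sqrt\lambda)$. Hence $\|E\|\prec\sqrt m/n$.

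Finally, $K$ is dominated in the semidefinite order by the matrix with entries $(n/m)^2P_{jk}^2$. For a unit vector $u\perp\mathbf 1$, this gives

$$u^TKu\le(n/m)^2(\mathbb EP_{11}^2+\|E\|)\le1+2/m+(n/m)^2\|E\|.$$

Since $K\mathbf 1=0$, the claim follows. ∎

Until Part 4, fix $A$ satisfying the first two bounds, and such that the third holds with overwhelming conditional probability. By Markov's inequality, this excludes a set of $A$ of probability $m^{-\omega(1)}$. For one sample, Lemma 1, (6) and (7) give

$$\|x\|^2+\|y\|^2\prec s,\qquad\|M(x)\|\prec1,\qquad r_j:=\langle a_j,y\rangle-x_j\prec\sqrt{s/m}. \tag{10}$$

The last bound uses $r_j=(z_j-x_j)+(\|a_j\|^2-1)z_j+\sum_{k\ne j}\langle a_j,a_k\rangle z_k$.

Parts 2 and 3 show that, for large $C$, each anchor satisfies

$$\|G-M(x_0)\|\le\lambda^{-12} \tag{11}$$

with overwhelming probability.

### 2. Rule (i)

Condition on an anchor that obeys the preceding bounds. Denote its support by $S_0$ and its residuals by $r_{0j}$. For a fresh sample with support $S$, (6) gives

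$$\langle y_0,y\rangle-\langle x_0,x\rangle=\sum_jz_jr_{0j}+\langle x_0,z-x\rangle\prec s/\sqrt m,\qquad\langle x_0,x\rangle\prec1.$$

For large $C$, the first quantity is at most $\tau$ in absolute value. In particular, $\psi=0$ when the supports are disjoint. It follows that

$$\psi-\langle x_0,x\rangle^2\prec\tau\,|S\cap S_0|.$$

Moreover,

$$\mathbb E\big[|S\cap S_0|\,yy^T\big]=\theta\sum_{j\in S_0}\big(vI+(1-\theta)a_ja_j^T\big),$$

which has norm $\prec\theta$. Replacing $\psi$ by $\langle x_0,x\rangle^2$ thus changes $\mathbb EG$ by a matrix of norm $\prec\tau$. A direct computation gives

$$\mathbb E[\langle x_0,x\rangle^2yy^T]=\kappa M(x_0)+\theta v\|x_0\|^2I+2\theta^2Ax_0x_0^TA^T.$$

Hence $\|\mathbb EG-M(x_0)\|\prec\tau+s^2/m$.

The matrices $\psi yy^T/\kappa$ are positive semidefinite. They have norm $\prec n$, and their mean has norm $\prec1$. By (6), $\|G-\mathbb EG\|\prec\sqrt{n/N}$. This proves (11).

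### 3. Rule (ii)

Put $\rho=\sqrt{ns}/m\le\lambda^{-C/2}$. Since $n\le m^{3/2}/\lambda^C$, Lemma 1 gives $\|K\|\le1+1/L$. Hence $\|K^k\|\le3$ for $k\le L$.

**Lemma 2.** For one sample and $1\le k\le L$,

$$\|\mathcal B^*Q\|\prec\sqrt s,\qquad\|\mathcal T^kQ-M(x)\|\prec\rho.$$

*Proof:* Let $q=\mathcal B^*Q$. By (10),

$$q_j=\langle a_j,y\rangle^2-\|a_j\|^2\|y\|^2/m=x_j^2+2x_jr_j+r_j',\qquad r_j'\prec s/m.$$

Thus $\|q\|\prec\sqrt s+\sqrt n\,s/m\le2\sqrt s$.

Apply $\mathcal B$ to the three terms. The first gives $M(x)^\circ$, which differs from $M(x)$ by $\prec s/m$. The second is supported on $S$, so it gives a matrix of norm $\prec\sqrt{s/m}\le\rho$. The third gives a matrix of norm at most $2(n/m)\|r'\|_\infty\prec\rho^2$. This proves the case $k=1$.

In general, $\mathcal T^kQ-\mathcal TQ=\mathcal BHq$, where $H=K^{k-1}-I$. It suffices to show that $\|Hq\|\prec\rho$.

The matrix $K-I$ has diagonal entries $\prec m^{-1/2}$ and off-diagonal entries $\prec1/m$. Since $H=(\sum_{i<k-1}K^i)(K-I)$, we obtain

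$$\|He_j\|\prec\sqrt n/m,\qquad\|H\|_F\prec n/m,\qquad\|H\|\le3.$$

Using $K\mathbf 1=0$, expand

$$Hq=\sum_j(z_j^2-\bar\theta)KHe_j+\sum_{j\ne l}z_jz_lh_{jl},\qquad h_{jl}=H\mathcal B^*(a_ja_l^T).$$

By (6), the first sum is $\prec\sqrt\theta\,n/m+\sqrt n/m\le2\rho$.

For $j\ne l$, coordinates $j$ and $l$ of $\mathcal B^*(a_ja_l^T)$ are $\prec m^{-1/2}$, and the others are $\prec1/m$. Hence $\|h_{jl}\|\prec\sqrt n/m$. The identity $AA^T=(n/m)I$ also gives

$$\sum_{j\ne l}\|h_{jl}\|^2\le(n/m)^2\|H\mathcal B^*\|_F^2\prec(n/m)^4.$$

The three terms of (8) are therefore $\prec\rho^2$, $\rho$ and $\sqrt n/m$, respectively. ∎

We next bound the error of one round. For a fixed traceless symmetric matrix $G$, the fourth moments of (7) give

$$\mathbb E[\langle G,Q\rangle Q]=2v^2G+\kappa\mathcal TG.$$

So (3) sends $G$ to $\mathcal TG+\Xi$, where $\Xi$ is the centered version of $(N\kappa)^{-1}\sum_\ell\langle G,Q_\ell\rangle Q_\ell$.

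Define $\beta=s/\sqrt n$, $R=\theta\sqrt{t_0}$ and $\epsilon=\sqrt{t_0/N}$. Then $\beta\le R\le s$. Introduce the norms

$$\|G\|_*^2=\mathbb E\langle G,Q\rangle^2=2v^2\|G\|_F^2+\kappa\|\mathcal B^*G\|^2,$$

$$\nu(G)=\|G\|_*+\|G\|,\qquad\mu(G)=\|G\|_*/R+\|G\|/s.$$

Because $v^2=O(\theta)$, Lemma 2 and (10) imply, for $1\le j\le L$,

$$\|Q\|\prec s,\qquad\|Q\|_*\prec R,\qquad\|\mathcal T^jQ\|\prec1,\qquad\|\mathcal T^jQ\|_*\prec\beta. \tag{12}$$

We also have $\langle G,Q\rangle\prec\nu(G)$. To see this, apply (6) to the diagonal part $\sum_j(z_j^2-\bar\theta)\langle G,B_j\rangle$. For the off-diagonal part, (8) with $h_{jl}=a_j^TGa_l$ gives the bound $(s/m)\|G\|_F+\|G\|$.

Consider any of the four bounds in (12), with right-hand side $b$. By (6), the same expression with $\Xi$ in place of $Q$ is

$$\prec b\Big(\frac{\|G\|_*}{\theta\sqrt N}+\frac{\nu(G)}{\theta N}\Big)\le2b\,\epsilon\,\mu(G).$$

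Here we used $1/(\theta N)\le\epsilon^2/s$. Consequently,

$$\mu(\Xi)\prec\epsilon\mu(G),\qquad\|\mathcal T^j\Xi\|\prec\epsilon\mu(G),\qquad\|\mathcal T^j\Xi\|_*\prec\epsilon\beta\mu(G),\qquad\|\Xi\|_*\prec\epsilon\nu(G). \tag{13}$$

There is also a second bound on the operator norm of $\Xi$. From $\|y\|^2\prec s$ and $\mathbb Eyy^T=vI$, we get $\|\mathbb EQ^2\|\prec s^2/m$. Bounding the scalar weight by $\nu(G)$ in (6) now gives

$$\|\Xi\|\prec\nu(G)\Big(\frac n{\sqrt{mN}}+\frac nN\Big)\le\frac{3\epsilon\,\nu(G)}{1+\beta}. \tag{14}$$

Each batch is independent of the preceding iterate. With overwhelming probability, therefore, (12) holds for the anchor and (13)–(14) hold in every round, all with one factor $\Gamma=\lambda^c$. Choose $C$ so that $6L\Gamma^2\epsilon\le\lambda^{-13}$. We have

$$G_k=\mathcal T^kG_0+\sum_{i=1}^{k-1}\mathcal T^{k-i}\Xi_i+\Xi_k. \tag{15}$$

First, $\mu(G_k)\le3\Gamma$ for all $k$, by induction. Indeed, $G_0$ and $\mathcal T^kG_0$ have $\mu$-norm at most $2\Gamma$, and each error term in (15) has $\mu$-norm at most $6\Gamma^2\epsilon$.

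Using this bound in (15) gives

$$\nu(G_k)\le2\Gamma(1+\beta)+\tfrac13\nu(G_{k-1}).$$

Since $\nu(G_0)\le\Gamma m$ and $L-1\ge\ln m$, it follows that $\nu(G_{L-1})\le4\Gamma(1+\beta)$.

Finally, apply (14) to the last error and (13) to the earlier ones. This yields $\|G_L-\mathcal T^LG_0\|\le4L\Gamma^2\epsilon$. Together with Lemma 2, it proves (11).

### 4. From column estimates to the permutation

An anchor has empty support with probability at most $e^{-s}\le1/m$. Otherwise, condition on the size of its support and on its second largest squared coefficient, which is zero for a one-element support. The largest is then a $\chi_1^2$ variable conditioned to exceed that value. This distribution has decreasing hazard rate. The gap between the two is therefore below $\lambda^{-6}$ with probability at most $\Pr(\chi_1^2\le\lambda^{-6})\le\lambda^{-3}$.

The index $j_b$ of the largest coefficient of anchor $b$ is uniform. Hence, with probability $1-O(1/\lambda)$, all $J$ gaps are at least $\lambda^{-6}$ and the indices $j_b$ are distinct.

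By Lemma 1, $A_{S_0}$ is within $\prec\sqrt{s/m}$ of a matrix $\widetilde A$ with orthonormal columns. By (11), $G$ is then within $2\lambda^{-12}$ of $\sum_{j\in S_0}x_{0j}^2\tilde a_j\tilde a_j^T$. The Davis–Kahan theorem [25] gives

$$\min_\pm\|\hat a_b\pm\bar a_{j_b}\|\le\lambda^{-5},\qquad|\langle\hat a_b,\bar a_j\rangle|\le\tfrac12\quad(j\ne j_b). \tag{16}$$

An arbitrary error of this size could destroy a fingerprint. However, Step 1 commutes with all orthogonal transformations of $\mathbb R^m$, and the law of $A$ is invariant under them. For an independent Haar matrix $U\in O(m)$, we thus have

$$(X,A,\hat a_1,\dots,\hat a_J)\overset d=(X,UA,U\hat a_1,\dots,U\hat a_J).$$

We may therefore fix a configuration satisfying (16) and Lemma 1, and analyze Steps 2 and 3 after a random rotation.

**Lemma 3.** Let $u,u'$ be fixed unit vectors. With overwhelming probability:

- if $\|u-u'\|\le\lambda^{-5}$, then $\langle F(Uu),F(Uu')\rangle\ge J/2$;
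- if $|\langle u,u'\rangle|\le1/2$, then $|\langle F(Uu),F(Uu')\rangle|\le J/4$.

*Proof:* First replace $\sqrt m\,Uu$ and $\sqrt m\,Uu'$ by standard Gaussian vectors $g,g'$ with coordinatewise correlation $\langle u,u'\rangle$. Call the resulting fingerprints $F$ and $F'$.

The phase $\lambda g_i$ modulo $2\pi$ has Fourier coefficients $e^{-\lambda^2k^2/2}$. Up to total variation $m^{-\omega(1)}$, we may thus take the phases to be independent and uniform. Then $F=m^{-1/2}\sum_i\zeta_i$, where the $\zeta_i$ are independent and symmetric, have identity covariance, and satisfy $\|\zeta_i\|^2\le2J$.

By (6), $m^{-1}\sum\zeta_i\zeta_i^T=I+o(1)$ in operator norm. Insert independent random signs and apply the Hanson–Wright inequality [25] to them. This gives $|\|F\|^2-J|\le J/10$ with overwhelming probability.

If the correlation has absolute value at most $1/2$, the joint Fourier coefficients of the two phases are at most $e^{-\lambda^2(k^2+k'^2)/4}$. We may then take $F'$ to be independent of $F$. The scalar Bernstein inequality gives $|\langle F,F'\rangle|\le\|F\|\sqrt J/10\le J/5$, except with probability $2e^{-cJ}$.

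If $\|u-u'\|\le\lambda^{-5}$, each coordinate of $F-F'$ is centered and sub-Gaussian with parameter $O(J\lambda\cdot\lambda^{-5})=O(\lambda^{-2})$. All coordinates are then $O(1/\lambda)$ with overwhelming probability, and so $\langle F,F'\rangle\ge4J/5$.

To return to the sphere, generate $g,g'$ as linear combinations of the columns of a standard Gaussian $m\times2$ matrix. In its QR factorization, the orthonormal factor is Haar and independent of the triangular factor. The three entries of the latter are independent, with laws $\chi_m$, $\mathcal N(0,1)$ and $\chi_{m-1}$. With probability at least $cm^{-3}$, they lie within $1/m$ of $\sqrt m$, $0$ and $\sqrt m$.

Conditioning on this event preserves overwhelming probability. On it, the Gaussian and spherical fingerprints differ by at most $\lambda^c/m$, which proves the lemma. ∎

By Lemma 3 and a union bound over $nJ$ pairs, Step 2 finds every $j_b$ and the correct signs.

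The following two estimates also hold with overwhelming probability. Each entry of $U(\hat a_b-\bar a_{j_b})$ is at most $\lambda^{-4}/\sqrt m$ in absolute value. Corresponding rows in Step 3 are therefore within $\lambda^{-4}\sqrt{J/m}$ of each other.

On the other hand, the matrix $[\bar a_{j_1},\dots,\bar a_{j_J}]$ has smallest singular value at least $1/2$, by Lemma 1. For $i\ne i'$, the projection of $U^T(e_i-e_{i'})$ on its column space has length at least $\sqrt{J/m}$, except with probability $2e^{-cJ}$. Distinct reference rows are therefore at distance at least $\frac12\sqrt{J/m}$. Step 3 returns the correct permutation. ∎

## Appendix C: Proof of Theorem 2

### 1. Removing the permutation

Rescale the data to have unit noise variance. The signal becomes $\Pi^\star O_{[m]}\widetilde X$, where $\widetilde X=X/(\sigma\sqrt\theta)$. Note that $D\le m^{1/C}$, because $\Delta\le s$.

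Let $\mathcal I$ be side information that contains $A$ and is independent of the permutation and the noise. Define

$$\operatorname{Corr}=\sup_{\deg f\le D}\frac{\mathbb E[f(Y)\Pi^\star_{11}\mid\mathcal I]}{\mathbb E[f(Y)^2\mid\mathcal I]^{1/2}}.$$

The conditional squared error for this entry is at least $1/m-\operatorname{Corr}^2$. All entries play the same role. It therefore suffices to prove that $\operatorname{Corr}\le3/m$ with probability $1-o(1)$.

We use the following result [11, Theorem 2.2]. Suppose that $Y$ is a signal $V$ plus standard Gaussian noise independent of $(\xi,V)$, where $\xi$ is a scalar target. Define $\kappa_\alpha$ by the formal power series

$$\sum_\alpha\kappa_\alpha\frac{\Phi^\alpha}{\alpha!}=\frac{\mathbb E[\xi e^{\langle\Phi,V\rangle}]}{\mathbb E[e^{\langle\Phi,V\rangle}]}. \tag{17}$$

Then the squared degree-$D$ correlation with $\xi$ is at most $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$.

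For a power series $W$, let $W_k$ be its homogeneous part of degree $k$. Let $\|W_k\|$ be the smallest Frobenius norm of a tensor $T$ with $W_k=\langle T,\Phi^{\otimes k}\rangle$. The minimum is attained by the symmetric representative. Put

$$\|W\|_D=\sum_{k\le D}D^{k/2}\|W_k\|.$$

This norm is submultiplicative on series truncated at degree $D$. If $W$ is the series (17), then $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!=\sum_{k\le D}k!\|W_k\|^2\le\|W\|_D^2$.

Now set

$$\Psi(\Phi)=\mathbb E\big[e^{\langle\Phi,O_{[m]}\widetilde X\rangle}\mid\mathcal I\big],\qquad W=\Psi/\mathbb E_O\Psi.$$

Let $\mathsf P_0$ average a series over all row permutations of $\Phi$. Let $\mathsf P_1$ average over those that fix row 1. The series $\mathbb E_O\Psi$ is invariant under row permutations, so in our problem (17) equals

$$\frac1m\,\frac{\mathsf P_1W}{\mathsf P_0W}.$$

If $\|\mathsf P_1W-1\|_D\le1/2$, the same bound holds for $\mathsf P_0W$. A geometric series then gives $\operatorname{Corr}\le3/m$. By Markov's inequality, it remains to prove

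$$\mathbb E_O\|\mathsf P_1W_k\|\le(D\lambda)^{-k},\qquad1\le k\le D. \tag{18}$$

On the row indices of a representing tensor, $\mathsf P_1$ acts as an orthogonal projection in $(\mathbb R^m)^{\otimes k}$. Its rank is the number of orbits of $k$-tuples, which is at most $(k+1)^k$. Thus (18) reduces to bounding the contraction with one fixed unit tensor at a time.

For a random vector $V$, define its Wick products by

$$\frac{e^{\langle h,V\rangle}}{\mathbb Ee^{\langle h,V\rangle}}=\sum_k\frac1{k!}\langle h^{\otimes k},{:}V^{\otimes k}{:}\rangle.$$

We use three consequences of this definition.

- Wick products of positive order have mean zero.
- They are differentiated in $V$ by the same rule as ordinary monomials.
- The expectation of a product of two Wick products is a sum over partitions of their factors in which every block meets both products. Each partition contributes the product of the joint cumulants of its blocks.

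For the last property, multiply two generating series and take the expectation. The logarithm of the result contains exactly the mixed cumulants.

### 2. Case (i)

Write $\widetilde X=\Sigma X'$, where $\Sigma$ is a uniform signed $n\times n$ permutation matrix and $X'$ is an independent matrix with the law of $\widetilde X$. Take $\mathcal I=(A,X')$. Since $O\Sigma$ is Haar for each $\Sigma$, the polynomial $W_k$ is represented by the $m^k\times t^k$ matrix

$$\frac1{k!}\,{:}O_{[m]}^{\otimes k}{:}\ \mathbb E[\Sigma^{\otimes k}]\ (X')^{\otimes k}. \tag{19}$$

Apply the Poincaré inequality $k$ times, using the first two properties of Wick products. For every tensor $T$, this gives

$$\mathbb E\langle T,{:}O_{[m]}^{\otimes k}{:}\rangle^2\le(k!)^2(c/n)^k\|T\|_F^2. \tag{20}$$

All moments involved have degree less than $n$, so they can be computed on $SO(n)$.

We have $\mathbb E\Sigma^{\otimes k}=\sum_\eta u_\eta u_\eta^T$. Here $\eta$ ranges over the at most $k^k$ partitions of $\{1,\dots,k\}$ into blocks of even size. The vector $u_\eta$ is the normalized indicator of the tuples whose equality pattern is exactly $\eta$.

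Let $\xi_1,\dots,\xi_n$ be the rows of $X'$. By (6) and (9),

$$\max_j\|\xi_j\|^2\prec t+n/s\le2n/\Delta,\qquad\|X'\|^2\prec n.$$

Fix an $X'$ satisfying these bounds. For every even $r\ge2$,

$$\Big\|\sum_j\xi_j^{\otimes r}\Big\|_F^2=\sum_{j,l}\langle\xi_j,\xi_l\rangle^r\le n\|X'\|^2\max_j\|\xi_j\|^{2(r-1)}\le n\big(n\lambda^c\Delta^{-1/2}\big)^r.$$

By inclusion–exclusion, the indicator of the exact pattern $\eta$ is a combination of indicators of tuples that are constant on the blocks of a coarsening of $\eta$. Its coefficients have total absolute value at most $k!$. The normalizing factor of $u_\eta$ is at most $(n/2)^{-|\eta|/2}$. Hence

$$\|u_\eta^T(X')^{\otimes k}\|\le2^kk!\,\big(n\lambda^c\Delta^{-1/2}\big)^{k/2}.$$

Combining this with (19), (20) and the rank bound gives

$$\mathbb E_O\|\mathsf P_1W_k\|\le\big((D\lambda)^c\Delta^{-1/4}\big)^k.$$

For large $C$, this proves (18).

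### 3. Cumulants of a Haar matrix

Case (ii) needs a cancellation that comes from the orthogonality of the rows.

Let $\mathcal G$ be a multigraph with $q$ vertices and $e\le D$ edges. Loops are allowed, and all degrees are even. Assign distinct rows of $O$ to the edges, and write $i(a)$ for the row assigned to a half-edge $a$. Define

$$S_u=\sum_{j=1}^n\ \prod_{a\text{ at }u}O_{i(a),j},\qquad w(\mathcal G)=n^e\operatorname{cum}(S_u:u\in\mathcal G).$$

Call $\mathcal G$ *thin* if its vertices can be split into two nonempty sides with at most two crossing edges.

**Lemma 4.** Put $\Lambda=6D$ and assume $n\ge4D$. If $e\ge1$, then $|w(\mathcal G)|\le n(q-1)!\Lambda^{e-1}$. If $\mathcal G$ is thin, then $|w(\mathcal G)|\le(q-1)!\Lambda^e$.

*Proof:* Invariance under rotations of columns $j$ and $l$ gives $\mathbb E\sum_{i'}(O_{i'j}\partial_{i'l}-O_{i'l}\partial_{i'j})g=0$ for smooth $g$. Take $g=O_{il}f$ and sum over $l$ to obtain

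$$(n-1)\mathbb E[O_{ij}f]=\mathbb E[\partial_{ij}f]-\sum_{i',l}\mathbb E[O_{il}O_{i'j}\partial_{i'l}f]. \tag{21}$$

Choose a half-edge $a$ at a vertex $u$. Apply (21) with $i=i(a)$ and

$$f=\prod_{b\text{ at }u,\ b\ne a}O_{i(b),j}\ \exp\Big(\sum_{u'\ne u}h_{u'}S_{u'}\Big).$$

Sum over $j$, divide by the mean of the exponential, and extract the coefficient of $\prod_{u'\ne u}h_{u'}$. This yields

$$(n+\deg u-2)\,w(\mathcal G)=n\,w(\mathcal G/a)-\sum_{b\text{ not at }u}\Big[w(\mathcal G^b)+\sum w(\mathcal G_1)w(\mathcal G_2)\Big]. \tag{22}$$

The notation in (22) is as follows.

- The graph $\mathcal G/a$ is obtained by contracting the edge of $a$, or by deleting it if it is a loop.
- If $b$ is at $u'$, the graph $\mathcal G^b$ is obtained by moving $a$ to $u'$ and $b$ to $u$.
- The inner sum runs over decompositions of $\mathcal G^b$ as a disjoint union of graphs $\mathcal G_1\ni u$ and $\mathcal G_2\ni u'$.

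The bracket is the expansion of a cumulant having the product $S_uS_{u'}$ of $\mathcal G^b$ as one argument. Splittings with an edge between the two parts contribute zero, as one sees by negating the row of that edge.

Both $\mathcal G_1$ and $\mathcal G_2$ have at least one edge. If they have $q_1$ and $q_2$ vertices, then the sum of $(q_1-1)!(q_2-1)!$ over the splittings is at most

$$\sum_{q_1=1}^{q-1}\binom{q-2}{q_1-1}(q_1-1)!(q-q_1-1)!=(q-1)!. \tag{23}$$

We prove the first bound by induction on $e$. If $e=1$, the edge is a loop, and $w$ equals $n$ for $q=1$ and zero otherwise. For $e\ge2$, let $w_{\max}$ be the largest value of $|w|$ for the given $q$ and $e$. By (22) and (23),

$$nw_{\max}\le2e\,w_{\max}+(1+2e)\,n^2(q-1)!\Lambda^{e-2}.$$

Since $2e\le n/2$ and $2(1+2e)\le\Lambda$, the first bound follows.

For the second bound, again use induction on $e$, and fix a cut with at most two crossing edges. If every edge crosses, each $S_u$ is either $n$ or the inner product of two distinct rows. It is therefore constant. Since $q\ge2$, the cumulant vanishes.

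Otherwise, choose $a$ on an edge that does not cross. Then $\mathcal G/a$ is thin. We claim that each product in (22) has a thin factor.

If $u$ and $u'$ are on the same side, the swap leaves the size of the cut unchanged. One of $\mathcal G_1,\mathcal G_2$ meets the other side and is thin.

If they are on opposite sides, the edge of $a$ becomes a crossing edge of $\mathcal G_2$, while the edge of $b$ belongs to $\mathcal G_1$. So $\mathcal G_2$ has between one and three crossing edges. All its degrees are even, so it has exactly two. This proves the claim.

Use the induction hypothesis on the thin graphs in (22) and the first bound on the others. We obtain $|w(\mathcal G)|\le(1+4e)(q-1)!\Lambda^{e-1}\le(q-1)!\Lambda^e$. ∎

Let $o_j$ be the columns of $O$, and put $T_r=\sum_jo_j^{\otimes r}$. From now on, Wick products are taken with respect to the entries of these tensors.

**Lemma 5.** Let $r_1,\dots,r_p\ge4$ be even integers with sum $k\le D$. For each unit tensor $\alpha\in(\mathbb R^m)^{\otimes k}$, extended by zeros,

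$$\mathbb E\langle\alpha,{:}T_{r_1}\otimes\cdots\otimes T_{r_p}{:}\rangle^2\le(2D)^{ck}(m/n^2)^{k/2}.$$

*Proof:* Expand the second moment over partitions of the $p$ left and $p$ right factors whose blocks meet both sides.

The cumulant tensor of a block is invariant under $O(n)$. By the first fundamental theorem for this group, it is a linear combination of tensors that pair its indices by Kronecker deltas. Each pairing defines a multigraph $\mathcal G$ on the factors of the block. Evaluating at distinct row indices, one per pair, shows that its coefficient is $n^{-e}w(\mathcal G)$.

Fix the partition and the pairings. There are $k$ edges in total. Suppose that $h$ of them join the two sides, so that each side has $(k-h)/2$ internal pairs. A partial trace over $\mathbb R^m$ multiplies the Frobenius norm by at most $\sqrt m$. The contraction with $\alpha\otimes\alpha$ is therefore at most $m^{(k-h)/2}$ in absolute value. The term is bounded by

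$$n^{-k}m^{k/2}\prod_{\text{blocks}}|w(\mathcal G)|\,m^{-h(\mathcal G)/2},$$

where $h(\mathcal G)$ counts the edges of the block that join the two sides.

Each $h(\mathcal G)$ is even. If it is at most two, the block is thin. Otherwise it is at least four, and $m^{-h(\mathcal G)/2}\le m^{-2}\le1/n$. In both cases, Lemma 4 bounds the factor of the block by $(q-1)!\Lambda^e$. The product is therefore at most $k!\Lambda^k$. There are at most $k^k(2k)^k$ choices of partition and pairings, which proves the lemma. ∎

### 4. Case (ii)

Take $\mathcal I=A$. Let $\gamma_r$ be the cumulants of an entry of $\widetilde X$. The odd cumulants vanish. For even $r$, the moment–cumulant formula gives

$$|\gamma_r|\le r^{3r}\sigma^{-r}\theta^{1-r/2}.$$

If $\varphi_\ell$ are the columns of $\Phi$, extended by zeros, then

$$\log\Psi=\sum_{\ell=1}^t\ \sum_{r\ge2}\frac{\gamma_r}{r!}\langle T_r,\varphi_\ell^{\otimes r}\rangle.$$

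Since $T_2=I$, the quadratic term cancels from $W$. Thus $W_k$ is represented by a sum of at most $2^k$ tensors

$$\frac1{p!}\prod_{i=1}^p\frac{\gamma_{r_i}}{r_i!}\ \big({:}T_{r_1}\otimes\cdots\otimes T_{r_p}{:}\big)\otimes\bigotimes_{i=1}^p\Big(\sum_{\ell=1}^te_\ell^{\otimes r_i}\Big).$$

Here the $r_i\ge4$ are even and sum to $k$, and the row indices are restricted to the first $m$ coordinates. The last factor has norm $t^{p/2}$. Lemma 5 and the rank bound give

$$\mathbb E_O\|\mathsf P_1W_k\|\le(D\lambda)^{ck}\max_{1\le p\le k/4}(t\theta^2)^{p/2}(m/s^2)^{k/4}.$$

If $t\theta^2\le1$, the maximum is at most $\Delta^{-k/2}$. Otherwise it is at most

$$\Big(\frac{tm^2}{n^2s^2}\Big)^{k/8}\le\Delta^{-k/8}.$$

For large $C$, this proves (18) and completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Use only $t=\lceil(n/m)\lambda^C\rceil$ samples, so that $t\le n$ for large $m$. Maximize $\langle Y,\Pi AX'\rangle$ over permutations $\Pi$ and matrices $X'$ with $\|X'\|_F=1$ and at most $2st$ nonzero entries.

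Take $\Pi^\star=I$ and write $Y=AZ$ as in (7). With probability $1-o(1)$, the matrix $X$ has at most $2st$ nonzero entries, $\|X\|_F^2=(1+o(1))st$, and (9) holds. Condition on such $X$ and $Z$.

For fixed $(\Pi,X')$, the objective has mean $(\operatorname{tr}\Pi/m)\langle Z,X'\rangle$ on each component of $O(n)$. It is $2(n/m)\|Z\|$-Lipschitz in $O$. Its deviation from the mean is linear in $X'$, so it suffices to control a $1/2$-net on each support. Together with the permutations, these nets have $\exp(O((m+st)\lambda))$ elements. The deviation is therefore uniformly

$$\prec\frac nm\sqrt{\frac{s(m+st)}n}=\sqrt{st}\,\sqrt{\frac n{mt}+\frac{ns}{m^2}}.$$

Also $\langle Z-X,X'\rangle\prec\sqrt{\theta st}$ uniformly, since the entries of $Z-X$ are $\prec\sqrt\theta$. For large $C$, it follows that

$$\langle Y,\Pi AX'\rangle=\frac{\operatorname{tr}\Pi}m\langle X,X'\rangle+o(\|X\|_F)$$

uniformly over the feasible set. The pair $(I,X/\|X\|_F)$ attains $(1-o(1))\|X\|_F$. Every maximizer must therefore satisfy $\operatorname{tr}\widehat\Pi=(1-o(1))m$. ∎
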